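# Efficient Inference in GLM-PO2PLS for Non-Normal Outcomes and High-Dimensional Omic Datasets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Omic studies usually have far more features than subjects, and their outcome is often a disease status. GLM-PO2PLS relates an outcome to the joint components of two omic datasets, but its asymptotic theory has been limited to a normal outcome and fixed dimensions. In this article, we remove both limitations. We give a necessary and sufficient condition for identifiability. For fixed dimensions, we prove that the maximum likelihood estimator is asymptotically normal for normal, Bernoulli and Poisson outcomes. For a dataset with $N$ subjects, $p$ features and residual variance $\sigma^2$, we construct a few scores that follow a low-dimensional model up to a small error in total variation. If $\sigma^2\sqrt{p/N}\to0$, likelihood inference on these scores is asymptotically as precise as if the loading spaces were known. If this condition fails, no estimator has that property. Chi-square tests follow for all three outcomes.

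**Keywords:** PLS methods; Data integration; Generalized linear models; Identifiability; Asymptotic efficiency; Weak factors.

## 1. Introduction

Studies of complex diseases increasingly measure several omic levels on the same subjects. A natural question is whether the variation shared by these levels is associated with the disease. Gu et al. [10] studied this question for Down syndrome, with 450981 methylation sites, 10 glycans and 85 subjects. Inference in such a study has to accommodate a binary outcome and datasets of very different sizes.

Probabilistic PLS [8] and PO2PLS [9] describe two datasets by latent components, and GLM-PO2PLS [10] adds a generalized linear model for an outcome. For a normal outcome, Gu et al. stated sufficient conditions for identifiability, and asymptotic normality in fixed dimension (their Theorems 2.1 and 2.2). For a binary outcome, they left asymptotic normality open. Their identifiability argument for that case presumes that the distribution of the data determines the joint distribution of the omics and the unobserved linear predictor. Later work treats probabilistic PLS with feature-specific variances [1] and with pre-estimated residual variances [11], but without a non-normal outcome.

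Growing dimensions have been studied for linear regression on principal components. Let $\Lambda$ be the ratio of the variance of a component to the residual variance of a feature. Bai and Ng [2,3] showed that the estimation of the components can be ignored, under conditions that include $\Lambda/\sqrt N\to\infty$. Jiang et al. [13] obtained normal limits and bias corrections under conditions that include $\sqrt N=O(\Lambda)$ and $p=o(\sqrt N\Lambda)$. For weaker components, sample eigenvectors are known to resemble the signal plus normal noise [6,15,17]. Those approximations are in weaker metrics than total variation, and do not by themselves justify likelihood inference on the scores.

In this paper, we prove an approximation in total variation. We rescale the leading principal components and add a little artificial noise, after which they can be analyzed as a low-dimensional dataset. This gives asymptotically normal and efficient estimators in GLM-PO2PLS, for three outcome distributions, whenever $\Lambda$ is bounded away from zero and $p=o(N\Lambda^2)$. We also show that this growth condition is necessary.

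Section 2 presents the model, its identifiability, the estimator and the asymptotic distribution. Section 3 evaluates the growth condition in some typical designs, and Section 4 is a discussion. The proofs of the asymptotic results are in the supplementary material that follows the references.

## 2. Methods

### 2.1. The GLM-PO2PLS model

Let $x$ and $y$ be row-vectors of sizes $p$ and $q$, and let $z$ be the outcome. The model of [10] is
$$
x=tW^\top+t_\perp W_\perp^\top+e,\qquad y=uC^\top+u_\perp C_\perp^\top+f,\qquad u=tB+h,\qquad \eta=a_0+ta^\top+hb^\top. \tag{1}
$$
The vectors $t,h,t_\perp,u_\perp,e,f$ are independent, centered and normal. The first four have sizes $r,r,r_x,r_y$, with $r\ge1$, and covariance matrices $\Sigma_t,\Sigma_h,\Sigma_{t_\perp},\Sigma_{u_\perp}$. These matrices and $B$ are diagonal with positive diagonal entries. The residuals $e$ and $f$ have covariance matrices $\sigma_e^2I_p$ and $\sigma_f^2I_q$, with $\sigma_e,\sigma_f>0$.

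Each of the four loading matrices has orthonormal columns. The matrices $[W\,W_\perp]$ and $[C\,C_\perp]$ have ranks $k_x=r+r_x<p$ and $k_y=r+r_y<q$.

Given the six random vectors, $z$ has density $g(z|\eta)$. Unless stated otherwise, $g$ is normal with mean $\eta$ and variance $\sigma_g^2>0$, Bernoulli with logit $\eta$, or Poisson with mean $e^\eta$. We collect the parameters in $\theta$.

With $\nu=(t,h)$, $\alpha=(a,b)$ and $w=(x,y)$, we have
$$
w=\nu L^\top+\varepsilon,\qquad L=\begin{bmatrix}W&0\\ CB&C\end{bmatrix},\qquad \eta=a_0+\nu\alpha^\top . \tag{2}
$$
Here $L$ has full column rank, and $\varepsilon$ is normal and independent of $(\nu,z)$. The covariance matrices of $w$ and $\nu$ are denoted by $\Sigma$ and $\Sigma_\nu$.

**Identifiability.** Permuting components of the same type, or changing their signs, does not alter the model. We call this a *relabeling*. Consider the following condition.

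**(D)** The $r$ triples $(\Sigma_{t,jj},B_{jj},\Sigma_{h,jj})$ are distinct, and neither $\Sigma_{t_\perp}$ nor $\Sigma_{u_\perp}$ has a repeated diagonal entry.

For the joint components, (D) is weaker than the strict ordering of $\Sigma_tB$ used in [8–11]. The requirement on the specific components is not listed in [10], but it cannot be omitted.

**Theorem 2.1.** *The parameter $\theta$ is identifiable up to relabeling if and only if it satisfies (D). Moreover, let the conditional distribution of $z$ given $\nu$ be arbitrary. Then under (D), the distribution of $(x,y,z)$ determines $r,r_x,r_y$, the parameters of $(x,y)$ and the distribution of $(\nu,z)$, up to relabeling.*

*Proof.* The variances $\sigma_e^2$ and $\sigma_f^2$ are the smallest eigenvalues of the two diagonal blocks of $\Sigma$. Subtracting them from the diagonal gives a matrix $\Gamma$ with blocks $\Gamma_{xx},\Gamma_{yy}$ and $\Gamma_{xy}=W\Sigma_tBC^\top$. Their ranks are $k_x,k_y$ and $r$.

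Let $^+$ denote the Moore–Penrose inverse. Then $\Gamma_{xy}\Gamma_{xy}^+=WW^\top$. Since $[W\,W_\perp]$ has full column rank, $W^\top\Gamma_{xx}^+W=\Sigma_t^{-1}$. Thus $\Gamma$ determines
$$
J_1=(WW^\top\Gamma_{xx}^+WW^\top)^+=W\Sigma_tW^\top .
$$
In the same way it determines $C\Sigma_uC^\top$, where $\Sigma_u=B^2\Sigma_t+\Sigma_h$. It therefore determines
$$
J_2=\Gamma_{xy}\Gamma_{xy}^\top=W(\Sigma_tB)^2W^\top,\qquad J_3=\Gamma_{xy}C\Sigma_uC^\top\Gamma_{xy}^\top=W(\Sigma_tB)^2\Sigma_uW^\top .
$$
Under (D), the $r$ triples of eigenvalues of $(J_1,J_2,J_3)$ on the columns of $W$ are distinct. For some $s>0$, the nonzero eigenvalues of $J_1+sJ_2+s^2J_3$ are then simple. Its eigenvectors give $W$ up to relabeling.

We next obtain $\Sigma_t,B,\Sigma_h$ from $J_1,J_2,J_3$, and $C=\Gamma_{xy}^\top W(\Sigma_tB)^{-1}$. The eigendecomposition of $\Gamma_{xx}-J_1$ gives $W_\perp$ and $\Sigma_{t_\perp}$ up to relabeling. The specific part of $y$ is found likewise.

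For any set $A$ and row-vector $s$, equation (2) gives
$$
\mathbb E\big[1\{z\in A\}e^{i\nu s^\top}\big]=\frac{\mathbb E\big[1\{z\in A\}e^{iw(sL^+)^\top}\big]}{\mathbb E\, e^{i\varepsilon(sL^+)^\top}} . \tag{3}
$$
The denominator is nonzero and already identified. Hence the distribution of $(\nu,z)$ is identified. In the three families, $\mathbb E[z|\nu]$ is strictly increasing in $\eta$, which identifies $(a_0,\alpha)$. For a normal outcome, the conditional variance identifies $\sigma_g^2$.

Conversely, suppose that two triples coincide. A rotation $R$ in the plane of these two components commutes with $\Sigma_t,B$ and $\Sigma_h$. Multiplying $t,h,W,C,a,b$ on the right by $R$ leaves $(x,y,\eta)$ unchanged. Infinitely many parameters thus give the same distribution. A repeated specific variance allows the same construction with $W_\perp$ or $C_\perp$. ∎

### 2.2. The GLM-PO2PLS model with growing dimensions

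We observe $N$ independent subjects, with omic data matrices $X$ and $Y$. The numbers of components are fixed and known, and $\theta$ may depend on $N$. Each dataset is either *low-dimensional*, meaning that its dimension is fixed, or *high-dimensional*, meaning that its dimension tends to infinity.

If $x$ is high-dimensional, let the columns of the $p\times k_x$ matrix $P$ be an orthonormal basis of the span of $[W\,W_\perp]$, and put $x^\circ=xP$. Otherwise put $x^\circ=x$. Define $y^\circ$ in the same way.

The vector $(x^\circ,y^\circ,z)$ follows (1) in a fixed dimension, with square loading matrices such as $P^\top[W\,W_\perp]$ for the high-dimensional datasets. We call this the *oracle model*. In it, the residual variances $\tau$ of the high-dimensional datasets are regarded as known, and they may be zero. The other parameters are denoted by $\psi$. They range over a smooth manifold, and derivatives in $\psi$ are taken in local coordinates. The covariance matrix of $(x^\circ,y^\circ)$ is positive definite even when $\tau=0$.

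**(A)** For some choice of the bases, $(\psi_N,\tau_N)\to(\psi_0,\tau_0)$, where $\psi_0$ belongs to the parameter space and satisfies (D).

No sparsity or other structure is imposed on $P$. Our target $\phi=\phi(\psi)$ consists of all entries of $\theta$ except the loadings and residual variances of the high-dimensional datasets. It always contains $a_0,a,b,B,\Sigma_t,\Sigma_h$. If both dimensions are fixed, $\phi=\theta$.

#### 2.2.1. Maximum likelihood estimation

**Reduction step.** A low-dimensional dataset is kept as it is, so that $\tilde X=X$. For a high-dimensional $X$, write $k=k_x$. Let $\lambda_1\ge\dots\ge\lambda_N$ be the eigenvalues of $XX^\top/N$. Let $v_1,\dots,v_k$ be the leading unit eigenvectors, with independent uniformly random signs. For $j\le k$, put
$$
m_j=\frac1{N-k}\sum_{i>k}\frac1{\lambda_j-\lambda_i},\qquad m_j'=\frac1{N-k}\sum_{i>k}\frac1{(\lambda_j-\lambda_i)^2},\qquad \gamma_j=\Big(\frac{m_j'}{m_j^3}\Big)^{1/2}.
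$$
Define
$$
\hat X=\sqrt N\,[\gamma_1v_1,\dots,\gamma_kv_k],\qquad \hat\Delta=\operatorname{diag}(\gamma_j^2-1/m_j),\qquad \hat\sigma^2=\frac1{p-k}\sum_{i>k}\lambda_i .
$$
For $\rho>0$, the reduced dataset is
$$
\tilde X=\hat X+G_0(\rho^2I_k-\hat\Delta)_+^{1/2}, \tag{4}
$$
where $G_0$ is an independent $N\times k$ standard normal matrix and the subscript $+$ denotes the positive part. The factors $\gamma_j$ undo the shrinkage of the eigenvectors. The matrix $\hat\Delta$ estimates the covariance of their error, and the added noise completes this covariance to $\rho^2I_k$.

Estimating such corrections from the trailing eigenvalues is the idea of OptShrink [14], which builds on [4]. The new point is the following guarantee.

**Theorem 2.2.** *Fix $k\ge1$ and $c\ge1$, and let $N\ge2k$ and $p>k$. Let $X=SP^\top+E$, where $P^\top P=I_k$, the $N\times k$ matrix $S$ is nonrandom, and the eigenvalues of $S^\top S/N$ lie in $[1/c,c]$. Let the entries of $E$ be independent $\mathcal N(0,\sigma^2)$ with $0<\sigma^2\le c$. Put $\delta=\sigma^2\sqrt{p/N}$. For $0<\rho\le1$, there is a random orthogonal $k\times k$ matrix $R$ such that*
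$$
d_{TV}\Big((XP,\ \lambda,\ \tilde XR^\top),\ (XP,\ \lambda,\ XP+\rho G)\Big)\le c'\,\delta/\rho^2 .
$$
*Here $d_{TV}$ is the total variation distance between the two distributions, $\lambda=(\lambda_1,\dots,\lambda_N)$, $G$ is a standard normal matrix independent of $X$, and $c'$ depends only on $k$ and $c$. If $\delta\to0$, then also $\hat\sigma^2/\sigma^2=1+O_P((Np)^{-1/2}+N^{-1})$.*

Up to a rotation, $\tilde X$ thus behaves as the oracle dataset with residual variance $\sigma^2+\rho^2$. For estimation, we draw $\upsilon$ uniformly from $[1,2]$, independently of everything else, and use
$$
\rho^2=\upsilon\,\big(\hat\sigma^2\sqrt{p/N}\,/\,m_k\big)^{1/2}. \tag{5}
$$
The dataset $Y$ is treated in the same way, with independent randomization. The procedure commutes with rescaling of a dataset, so keeping the latent variances bounded in (A) is only a choice of units.

**Likelihood step.** In the oracle model, $\eta$ given $w=(x^\circ,y^\circ)$ is normal, with mean and variance
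$$
\mu(w)=a_0+w\Sigma^{-1}L\Sigma_\nu\alpha^\top,\qquad \zeta=\alpha(\Sigma_\nu-\Sigma_\nu L^\top\Sigma^{-1}L\Sigma_\nu)\alpha^\top .
$$
As in regression with normal measurement error [5], the density is therefore
$$
f_{\psi,\tau}(w,z)=\mathcal N(w;0,\Sigma)\,\bar g(z;\mu(w),\zeta),\qquad \bar g(z;\mu,\zeta)=\int g(z|\mu+\sqrt\zeta\,s)\,\mathcal N(s;0,1)\,ds. \tag{6}
$$
The integral is one-dimensional for every $r$, whereas the algorithm in [10] integrates over $2r$ dimensions.

Let $\ell_N(\psi,\tau)$ be the sum of $\log f_{\psi,\tau}$ over the rows of $(\tilde X,\tilde Y,z)$. Let $\hat\tau$ contain $\hat\sigma^2+\rho^2$ for each high-dimensional dataset. We define $\hat\psi$ as a maximizer of $\ell_N(\psi,\hat\tau)$ over the whole parameter space, and put $\hat\phi=\phi(\hat\psi)$. If both dimensions are fixed, this is the ordinary maximum likelihood estimator.

To compare an estimate with the truth, we choose the labels for which the fitted scores $\tilde X[\hat W\,\hat W_\perp]$ and $\tilde Y[\hat C\,\hat C_\perp]$ are closest in Frobenius norm to $X[W\,W_\perp]$ and $Y[C\,C_\perp]$.

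#### 2.2.2. Statistical inference

Let $\mathcal I_0$ be the Fisher information for $\psi$ in the oracle model at $(\psi_0,\tau_0)$, and let $\dot\phi$ be the derivative of $\phi$ at $\psi_0$. Let $\hat\phi^\circ$ be the infeasible maximum likelihood estimator that uses $(x^\circ,y^\circ,z)$ and the true $\tau_N$. Put
$$
\delta_x=\sigma_e^2\sqrt{p/N},\qquad \delta_y=\sigma_f^2\sqrt{q/N}.
$$
For a low-dimensional dataset, this quantity tends to zero under (A).

**Asymptotic distribution.** The following is our main result.

**Theorem 2.3.** *Let the outcome be normal, Bernoulli or Poisson. Assume (A), $\delta_x\to0$ and $\delta_y\to0$. Then $\mathcal I_0$ is nonsingular. With probability tending to one, $\hat\psi$ exists and is unique up to relabeling. Moreover, $\hat\phi-\hat\phi^\circ=o_P(N^{-1/2})$ and*
$$
N^{1/2}(\hat\phi-\phi_N)\longrightarrow\mathcal N(0,\Pi_\phi),\qquad \Pi_\phi=\dot\phi\,\mathcal I_0^{-1}\dot\phi^\top .
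$$
*A consistent estimator $\hat\Pi_\phi$ is obtained by evaluating $\dot\phi$ at $\hat\psi$ and replacing $\mathcal I_0$ by $-N^{-1}\nabla_\psi^2\ell_N(\hat\psi,\hat\tau)$.*

For fixed dimensions and a Bernoulli outcome, this settles the question left open in [10]. The equivalence with $\hat\phi^\circ$ also shows that the artificial noise has no first-order effect.

The entries of $\alpha$ are coordinates of $\psi$, so the block $\Pi_\alpha$ is nonsingular. With $\alpha_j=(a_j,b_j)$, the full and component-wise statistics of [10] become
$$
T_{full}=N\hat\alpha\hat\Pi_\alpha^{-1}\hat\alpha^\top,\qquad T_{comp.wise}=N\hat\alpha_j\hat\Pi_{\alpha_j}^{-1}\hat\alpha_j^\top .
$$
By Theorem 2.3, they converge to $\chi^2_{2r}$ when $\alpha=0$ and to $\chi^2_2$ when $\alpha_j=0$, respectively. Their local power equals that of the oracle tests. The information matrix has a fixed size, so it can be inverted without the block-diagonal approximation used in [10].

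**Necessity of the growth condition.** Fix sequences $p\to\infty$, $q$ and $\tau_N\to\tau_0$, and a point $\psi_0$ satisfying (D). Call a parameter sequence *admissible* if it has these $p,q,\tau_N$ and satisfies (A) with limit $\psi_0$.

**Theorem 2.4.** *Let $\vartheta=\operatorname{tr}\Sigma_t$, or let $\vartheta=\|a\|^2$ if $a\ne0$ at $\psi_0$. Allow estimators to be randomized and to use $\tau_N$.*

1. *If $\delta_x\not\to0$, no estimator satisfies $N^{1/2}(\hat\vartheta-\vartheta_N)\to\mathcal N(0,\dot\vartheta\,\mathcal I_0^{-1}\dot\vartheta^\top)$ along all admissible sequences.*
2. *If $\delta_x\to\infty$, no estimator satisfies $\hat\vartheta-\vartheta_N=O_P(N^{-1/2})$ along all admissible sequences.*

*The same holds for a high-dimensional $y$, with $\delta_y$, $\operatorname{tr}\Sigma_h$ and $\|b\|^2$.*

## 3. Application to typical designs

Under (A), the signal-to-noise ratio of a component of $x$ is of order $\Lambda=1/\sigma_e^2$. The condition $\delta_x\to0$ reads $p=o(N\Lambda^2)$.

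Suppose first that the residual variance is fixed. Theorem 2.3 then allows $p=o(N)$. The latent components cannot be recovered consistently in this design, and the results of [2,3,13] do not apply.

Suppose next that the residuals account for a fixed proportion of the total variance, as in the simulations of [10]. Then $\sigma_e^2$ is of order $1/p$ and $\delta_x$ is of order $(Np)^{-1/2}$. No relation between $p$ and $N$ is needed.

Finally, let $p=N^2$ and $\Lambda=N^{3/4}$, so that the components explain a vanishing proportion of a very large dataset. The condition $p=o(\sqrt N\Lambda)$ of [13] fails, but $\delta_x=N^{-1/4}$ and Theorem 2.3 applies. In each of these designs, the second dataset may have a fixed dimension.

## 4. Discussion

We characterized identifiability in GLM-PO2PLS and extended its asymptotic theory to binary and count outcomes and to growing dimensions. The precision of the oracle model is attainable exactly when $\delta_x$ and $\delta_y$ tend to zero.

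Theorem 2.2 treats the latent scores as fixed and does not involve the outcome. It therefore also applies, conditionally, to non-normal components, related subjects and case-control samples, provided that the residuals remain independent and normal. For such designs, only the low-dimensional analysis has to be replaced.

Some limitations remain. We used the isotropic normal residuals of the model, known numbers of components, and components of comparable strength within a dataset. The results for linear regression in [3,13] allow more general residuals and unequal strengths, and are not contained in ours. In high dimensions, our theorem concerns the estimator based on the reduced data, and we make no claim about the maximizer of the unreduced likelihood. We have not studied the finite-sample performance, for which the choice (5) may matter.

## Supplementary material

The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Auxiliary symbols are local to each proof.

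### S1. Proof of Theorem 2.2

Constants in $\lesssim$ and $O(\cdot)$ depend only on $k$ and $c$. We may assume $\delta\le1$. The proof uses the eigenvector equation of [4] and rotational invariance as in [15]. A related coupling in Frobenius norm appears in [6].

**Step 1: separation of the spectrum.** Put
$$
X^\circ=XP,\qquad M=X^{\circ\top}X^\circ/N,\qquad U=X^\circ M^{-1/2}/\sqrt N,\qquad K=E(I-PP^\top)E^\top/N .
$$
Then $U^\top U=I_k$ and $XX^\top/N=UMU^\top+K$. The matrix $K$ is independent of $X^\circ$, and its distribution is invariant under orthogonal conjugation. Let $\kappa_-$ and $\kappa_+$ be its extreme eigenvalues, and let $\omega=\kappa_+-\kappa_-$.

We use the following bound [7, Theorem II.13]. With probability at least $1-2e^{-s^2/2}$, all $\min(N,n)$ singular values of a standard normal $N\times n$ matrix lie between $|\sqrt n-\sqrt N|-s$ and $\sqrt n+\sqrt N+s$.

Take $n=p-k$. If $n<N$, the upper bound gives $\omega\le\sigma^2+O(\delta(1+s)^2)$. If $n\ge N$, the two bounds give $\omega\lesssim\delta(1+s)^2$. Hence
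$$
\mathbb E(\omega-\sigma^2)_+^2\lesssim\delta^2,\qquad \min(1,p/N)\,\mathbb E\omega^2\lesssim\delta^2 . \tag{7}
$$
Also, $\mathbb E\|M-S^\top S/N-\sigma^2I\|_F^2\lesssim\sigma^2/N\le\delta$. The event
$$
\mathcal E=\big\{\|M-S^\top S/N-\sigma^2I\|\le1/(4c),\ \ \omega\le\sigma^2+1/(4c)\big\}
$$
therefore has probability $1-O(\delta)$. Weyl's inequalities give $\lambda_k\ge\lambda_{\min}(M)+\kappa_-$ and $\lambda_1\le\|M\|+\kappa_+$. Thus on $\mathcal E$,
$$
1/(2c)\le\lambda_j-s\lesssim1\qquad\text{for } j\le k,\ s\in[\kappa_-,\kappa_+]. \tag{8}
$$

**Step 2: quadratic forms in $K$.** For $s\in[\kappa_-,\kappa_+]$, let $\Pi_s$ project on the eigenvectors of $K$ with eigenvalue above $s$. Its rank $n(s)$ is at most $\min(N,p)$. Let $\hat n(s)$ be the number of $i>k$ with $\lambda_i>s$. By interlacing, $n(s)-k\le\hat n(s)\le n(s)$, and $\lambda_i\in[\kappa_-,\kappa_+]$ for $i>k$. Define
$$
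\xi=\int_{\kappa_-}^{\kappa_+}\Big\|U^\top\Pi_sU-\frac{\hat n(s)}{N-k}I\Big\|\,ds\le\omega .
$$
For a continuously differentiable $F$ on $[\kappa_-,\kappa_+]$, we have $F(K)=F(\kappa_-)I+\int F'(s)\Pi_s\,ds$. The same identity applies to each $F(\lambda_i)$ with $i>k$. Consequently,
$$
\Big\|U^\top F(K)U-\frac1{N-k}\sum_{i>k}F(\lambda_i)\,I\Big\|\le\xi\sup|F'| . \tag{9}
$$
This holds simultaneously for all $F$, so $F$ may depend on the data.

Given $X^\circ$ and the eigenvalues of $K$, the projection $\Pi_s$ is uniformly distributed. Each entry of $U^\top\Pi_sU-n(s)I/N$ then has second moment at most $2n(s)/N^2$. On the diagonal this is the variance of a beta distribution. Off the diagonal it follows from symmetry and $\|\Pi_s\|_F^2=n(s)$. Further, $|\hat n(s)/(N-k)-n(s)/N|\le k/(N-k)$. By (7),
$$
\mathbb E\xi\lesssim N^{-1}\sqrt{\min(N,p)}\ \mathbb E\omega\lesssim\delta/\sqrt N . \tag{10}
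$$

**Step 3: the rescaled eigenvectors.** We work on $\mathcal E$. With $d_j=U^\top v_j$, the eigenvector equation is
$$
v_j=(\lambda_jI-K)^{-1}UMd_j . \tag{11}
$$
Apply (9) to $F(s)=(\lambda_j-s)^{-1}$ and to products of two such functions. By (8), for $j,l\le k$,
$$
d_j=m_jMd_j+O(\xi),\qquad v_j^\top v_l=m_{jl}(Md_j)^\top Md_l+O(\xi). \tag{12}
$$
Here $m_{jl}$ is the average of $(\lambda_j-\lambda_i)^{-1}(\lambda_l-\lambda_i)^{-1}$ over $i>k$, so that $m_{jj}=m_j'$. All $m_j$ and $m_{jl}$ lie between positive constants.

Let $R_0$ have columns $(m_j')^{1/2}Md_j$, and let $R$ be an orthogonal polar factor of $R_0$. This defines $R$ also outside $\mathcal E$. The second equation in (12) gives $R_0^\top R_0=I+O(\xi)$, and hence $R_0=R+O(\xi)$.

Put $D=\operatorname{diag}(1/m_j)$. Multiplying the first equation in (12) by $(m_j')^{1/2}M/m_j$ gives $R_0D=MR_0+O(\xi)$, so
$$
R^\top MR=D+O(\xi). \tag{13}
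$$
The square root is Lipschitz on positive definite matrices with eigenvalues bounded away from zero. Thus $M^{1/2}R=RD^{1/2}+O(\xi)$. Multiplying the first equation in (12) by $\gamma_j$ instead gives $U^\top\hat X/\sqrt N=RD^{1/2}+O(\xi)$.

Let $T=(I-UU^\top)\hat X$ and $\Delta=T^\top T/N$. Since $\hat X^\top\hat X/N=\operatorname{diag}(\gamma_j^2)$, we conclude that
$$
\|UU^\top\hat X-X^\circ R\|_F\lesssim\sqrt N\xi,\qquad \|\Delta-\hat\Delta\|\lesssim\xi . \tag{14}
$$

The projection $I-UU^\top$ annihilates $(\lambda_j-\kappa_-)^{-1}UMd_j$. Subtracting this vector in (11) and using (8) gives $\|\Delta\|\lesssim\|(K-\kappa_-I)U\|_F^2$. The right side has mean $(k/N)\,\mathbb E\operatorname{tr}(K-\kappa_-I)^2$, and $K-\kappa_-I$ has rank at most $\min(N,p)$. By (7),
$$
\mathbb E\,1_{\mathcal E}\|\Delta\|\lesssim\delta^2 . \tag{15}
$$

**Step 4: comparison of the distributions.** Let $V=[v_1,\dots,v_k]$, and let $\mathcal F$ be generated by $(X^\circ,\lambda,U^\top V)$. The matrices $R,\Delta,\hat\Delta$ and $UU^\top\hat X$ are $\mathcal F$-measurable.

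The leading eigenvalues are almost surely simple, and the signs of the $v_j$ are random. Given $X^\circ$, the pair $(\lambda,QV)$ therefore has the distribution of $(\lambda,V)$ for every orthogonal $Q$ with $QU=U$. It follows that, given $\mathcal F$, the matrix $T$ is distributed as $\sqrt N\Theta\Delta^{1/2}$. Here $\Theta$ is uniform among the $N\times k$ matrices with orthonormal columns orthogonal to $U$.

Generate $\Theta$ from an independent standard normal matrix $G_1$ through the polar decomposition $(I-UU^\top)G_1=\Theta A^{1/2}$. The $k\times k$ matrix $A$ is Wishart with $N-k$ degrees of freedom. Conditionally on $\mathcal F$,
$$
\mathbb E\|\sqrt N\Theta-G_1\|_F\le N^{-1/2}\,\mathbb E\|A-NI\|_F+\mathbb E\|U^\top G_1\|_F\lesssim1 .
$$
Given $\mathcal F$, the reduced dataset is distributed as
$$
\Big[X^\circ R+G_1\Delta^{1/2}+G_0(\rho^2I-\hat\Delta)_+^{1/2}\Big]+\Big[UU^\top\hat X-X^\circ R+(\sqrt N\Theta-G_1)\Delta^{1/2}\Big].
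$$

Suppose that $\|\hat\Delta\|\le\rho^2/2$. Given also $G_1$, the second bracket shifts a normal distribution whose covariance is at least $\rho^2I/2$. Deleting it costs at most its Frobenius norm divided by $\rho$ in total variation.

The first bracket is normal with mean $X^\circ R$, and has independent rows with covariance $\rho^2I+\Delta-\hat\Delta$. By Pinsker's inequality, it is within $O(\sqrt N\|\Delta-\hat\Delta\|/\rho^2)$ of $X^\circ R+\rho G$. The conditional distance between $\tilde XR^\top$ and $X^\circ+\rho G$ is thus at most a constant times
$$
\frac{\|UU^\top\hat X-X^\circ R\|_F+\|\Delta\|^{1/2}}{\rho}+\frac{\sqrt N\|\Delta-\hat\Delta\|}{\rho^2}.
$$
By (10), (14) and (15), the expectation of this quantity over $\mathcal E$ is $O(\delta/\rho^2)$. The same bounds and Markov's inequality give $\Pr(\mathcal E,\ \|\hat\Delta\|>\rho^2/2)\lesssim\delta/\rho^2$. Adding $\Pr(\mathcal E^c)\lesssim\delta$ proves the first assertion.

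**Step 5: the residual variance.** We have $\sum_{i>k}\lambda_i=\operatorname{tr}K+\operatorname{tr}M-\sum_{j\le k}\lambda_j$. On $\mathcal E$,
$$
0\le\sum_{j\le k}\lambda_j-\operatorname{tr}M\le\sum_{j\le k}v_j^\top Kv_j\lesssim\operatorname{tr}(U^\top KU).
$$
The last inequality follows from (8) and (11), since $K$ commutes with its resolvent. The right side has mean $k(p-k)\sigma^2/N$. Finally, $N\operatorname{tr}K/\sigma^2$ is $\chi^2_{N(p-k)}$. Dividing by $(p-k)\sigma^2$ proves the second assertion. ∎

### S2. Likelihood theory in the oracle model

**Proposition S1.** *Let $(w_i,z_i)$, $i\le N$, be independent with density $f_{\psi_N,\tau_N}$, where $(\psi_N,\tau_N)\to(\psi_0,\tau_0)$ and $\psi_0$ satisfies (D). Let $\ell_N$ be their log-likelihood. Let $\hat\tau\ge0$ be any random sequence with $\hat\tau-\tau_N=o_P(N^{-1/2})$. Then $\mathcal I_0$ is nonsingular and*
$$
Z_N=N^{-1/2}\nabla_\psi\ell_N(\psi_N,\tau_N)\longrightarrow\mathcal N(0,\mathcal I_0).
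$$
*With probability tending to one, $\ell_N(\cdot,\hat\tau)$ has a global maximizer, unique up to relabeling. Its version $\hat\psi$ nearest to $\psi_0$ satisfies*
$$
N^{1/2}(\hat\psi-\psi_N)=\mathcal I_0^{-1}Z_N+o_P(1),\qquad -N^{-1}\nabla_\psi^2\ell_N(\hat\psi,\hat\tau)=\mathcal I_0+o_P(1). \tag{16}
$$
*For each fixed $s$,*
$$
\ell_N(\psi_N+s/\sqrt N,\tau_N)-\ell_N(\psi_N,\tau_N)=s^\top Z_N-\tfrac12s^\top\mathcal I_0s+o_P(1). \tag{17}
$$

*Proof.* We write $f_0,\bar g_0,\Sigma_0$ and $\mathbb E_0$ for quantities at $(\psi_0,\tau_0)$. Put $\beta=(a_0,\alpha)$, with value $\beta_0$ at $\psi_0$.

**Step 1: smoothness.** We claim that on a compact neighborhood of $(\psi_0,\tau_0)$ in $\{\tau\ge0\}$, the function $\log f_{\psi,\tau}$ and its first two derivatives are continuous and bounded by $c(1+|z|)^ce^{c\|w\|}$ for some $c$. This is clear for a normal outcome.

In the other two cases, each derivative $g^{(j)}$ in $\eta$ is bounded for fixed $z$. Hence $\partial_\zeta\bar g=\frac12\partial_\mu^2\bar g$, also one-sidedly at $\zeta=0$. The first two derivatives of $\log\bar g$ in $(\mu,\zeta)$ are therefore polynomials in the ratios $\mathbb E g^{(j)}(z|\eta)/\bar g$, $j\le4$, where $\eta\sim\mathcal N(\mu,\zeta)$.

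For a Bernoulli outcome these ratios are bounded, and Jensen's inequality gives $|\log\bar g|\le\log2+|\mu|+\sqrt\zeta$.

For a Poisson outcome, $|g^{(j)}|$ is at most a constant times $(1+z+e^\eta)^jg$. Jensen's inequality gives $z!\,\bar g\ge e^{-D}$ with $D=z|\mu|+e^{\mu+\zeta/2}$. Put $T=4(z+4)^2+2D$. If $e^\eta>T$, then $\eta\le e^{\eta/2}$ yields
$$
z!\,e^{4\eta}g(z|\eta)=\exp\{(z+4)\eta-e^\eta\}\le\exp(-e^\eta/2)\le e^{-D}.
$$
Thus $\mathbb E[e^{4\eta}g]/\bar g\le T^4+1$. Since $\mu$ is affine in $w$, and $(\mu,\zeta)$ is smooth in the parameters, the claim follows.

Every moment of the envelope is bounded uniformly on the neighborhood. We may therefore differentiate moments under the integral sign, and the usual score identities hold. By Scheffé's lemma, $f_{\psi_N,\tau_N}\to f_0$ in $L^1$. It follows that $N^{-1}\ell_N$ and its first two derivatives converge in probability, uniformly on the neighborhood, to their expectations under $f_0$. Lyapunov's theorem gives the limit of $Z_N$, and a Taylor expansion gives (17).

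**Step 2: recovery of the parameters.** The proof of Theorem 2.1 uses $p>k_x$ and $q>k_y$ only to find the residual variances. It thus applies to the oracle model when $\tau$ is given. Each operation in it is locally Lipschitz: taking a smallest eigenvalue, a Moore–Penrose inverse at fixed rank, an eigenvector of a simple eigenvalue, or a root of a positive number. Hence, after relabeling, the parameters of $w$ are within
$$
O(\|\Sigma-\Sigma_0\|+\|\tau-\tau_0\|) \tag{18}
$$
of their values at $\psi_0$, whenever this quantity is small.

Suppose that the score in a direction $\dot\psi$ vanishes almost surely under $f_0$. Then all moments of $(w,z)$ have zero derivative in that direction. By (18), so do the parameters of $w$. With $m(\eta)=\mathbb E[z|\eta]$, the derivative of $\mathbb E[(1,w)^\top z]$ is then
$$
\operatorname{diag}(1,L)\ \mathbb E_0\big[m'(\eta)(1,\nu)^\top(1,\nu)\big]\dot\beta^\top=0 .
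$$
Since $m'>0$ and $L$ has full column rank, $\dot\beta=0$. For a normal outcome, $\mathbb Ez^2$ shows that the derivative of $\sigma_g^2$ is zero as well. Thus $\dot\psi=0$, and $\mathcal I_0$ is nonsingular.

We next show that, for any sequence in the parameter space,
$$
\tau_n\to\tau_0\ \text{ and }\ \|f_{\psi_n,\tau_n}-f_0\|_1\to0\quad\Longrightarrow\quad\psi_n\to\psi_0\ \text{ up to relabeling}. \tag{19}
$$
The normal marginals of $w$ converge, so the parameters of $w$ converge by (18). For a normal outcome, the mean and covariance of $(w,z)$ converge. The identity $\mathbb E[w^\top z]=L\Sigma_\nu\alpha^\top$ and the first two moments of $z$ then give (19).

For the discrete outcomes, (3) with $A=\{0\}$ shows that $\mathbb E[g(0|\eta)e^{i\nu s^\top}]$ converges to its value under $\psi_0$, for every $s$. Any subsequence has a further subsequence along which either $\beta_n\to\beta$, or $\|\beta_n\|\to\infty$ and $\beta_n/\|\beta_n\|$ converges. For almost every $\nu$, the function $g(0|(1,\nu)\beta_n^\top)$ tends to $g(0|(1,\nu)\beta^\top)$ in the first case, and to an indicator function in the second.

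By dominated convergence and uniqueness of Fourier transforms, this limit equals $g(0|(1,\nu)\beta_0^\top)$ almost everywhere. The function $g(0|\cdot)$ is strictly decreasing with values in $(0,1)$. The second case is thus impossible, and $\beta=\beta_0$ in the first. This proves (19).

**Step 3: global consistency.** Let $A_N=\{\psi:\ell_N(\psi,\hat\tau)\ge\ell_N(\psi_N,\hat\tau)\}$. We show that
$$
\sup_{\psi\in A_N}\|f_{\psi,\hat\tau}-f_0\|_1=o_P(1). \tag{20}
$$
By Step 1, $N^{-1}\ell_N(\psi_N,\hat\tau)\to\mathbb E_0\log f_0$ in probability. Let $\hat\Sigma=N^{-1}\sum w_i^\top w_i$, which tends to $\Sigma_0$. Let $\mathrm{KL}$ be the Kullback–Leibler divergence $\mathrm{KL}(\mathcal N(0,\hat\Sigma)\,\|\,\mathcal N(0,\Sigma))$. Then
$$
N^{-1}\sum_i\log\mathcal N(w_i;0,\Sigma)=\mathbb E_0\log\mathcal N(w;0,\Sigma_0)-\mathrm{KL}+o_P(1), \tag{21}
$$
and the remainder does not depend on $\Sigma$. For a normal outcome, apply the same identity to $(w,z)$, including its mean. Pinsker's inequality then gives (20).

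For a discrete outcome, fix an integer $n$ and $\kappa\in(0,1)$. Since $\bar g\le1$,
$$
\log\bar g\le\chi:=1\{z\le n\}\log\max(\bar g,\kappa).
$$
For each $z$, the function $\bar g$ is log-concave in $\mu$, because convolution with a normal distribution preserves log-concavity. Its superlevel sets in $w$ are thus intersections of at most two half-spaces. The superlevel sets of the uniformly bounded functions $\chi$ therefore form a Vapnik–Chervonenkis class.

Empirical probabilities converge uniformly over such a class, at a rate that does not depend on the distribution. Integrating over the levels shows that the sample mean of $\chi$ is $\mathbb E_0\chi+o_P(1)$, uniformly over the whole parameter space.

Put $H^2=\mathbb E_0\sum_z(\bar g^{1/2}-\bar g_0^{1/2})^2$, where the expectation is over $w$. The inequality $\log s\le2(\sqrt s-1)$ gives
$$
\mathbb E_0\chi\le\mathbb E_0[1\{z\le n\}\log\bar g_0]-H^2+2(n+1)\sqrt\kappa+2\,\mathbb E_0 1\{z>n\}.
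$$
Let $\kappa\to0$ and then $n\to\infty$, using $\mathbb E_0|\log\bar g_0|<\infty$. Together with (21), this yields
$$
N^{-1}\ell_N(\psi,\hat\tau)\le\mathbb E_0\log f_0-\mathrm{KL}-H^2+o_P(1)
$$
uniformly in $\psi$. Hence $\mathrm{KL}$ and $H$ tend to zero uniformly on $A_N$. Since $\|f_{\psi,\hat\tau}-f_0\|_1\le\|\mathcal N(0,\Sigma)-\mathcal N(0,\Sigma_0)\|_1+2H$, we obtain (20).

**Step 4: expansion.** Take any sufficiently small closed coordinate ball around $\psi_0$. By (19) and (20), with probability tending to one, each point of $A_N$ has a relabeling in its interior. By Steps 1 and 2, $\ell_N(\cdot,\hat\tau)$ is strictly concave on the ball with probability tending to one. This proves existence, uniqueness up to relabeling, and consistency. Expanding the score gives
$$
0=Z_N-(\mathcal I_0+o_P(1))N^{1/2}(\hat\psi-\psi_N)+O_P(1)N^{1/2}(\hat\tau-\tau_N).
$$
This equation and the uniform convergence in Step 1 give (16). ∎

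### S3. Proof of Theorem 2.3

If both dimensions are fixed, apply Proposition S1 directly. Otherwise, we describe the argument for a high-dimensional $x$, and apply it also to $y$ when needed.

Write $X=SP^\top+E$, where $S$ has rows $(tW^\top+t_\perp W_\perp^\top)P$. By (A), $S^\top S/N$ converges in probability to a positive definite matrix, and $\sigma_e^2$ is bounded. Theorem 2.2 thus applies conditionally on all latent components and outcomes, on an event of probability tending to one. Given these variables, the two datasets are independent.

We first remove the dependence of $\rho$ on the data. By (10) and (13), $1/m_k=\lambda_{\min}(M)+o_P(1)$, which tends to a constant $c_0>0$. With $\rho_N^2=(c_0\delta_x)^{1/2}$, equation (5) reads $\rho^2=\upsilon\rho_N^2(1+o_P(1))$, where the last factor depends only on $X$.

The uniform distributions on $[s,2s]$ and $[s',2s']$ are close in total variation when $s/s'$ is close to one. We may therefore replace $\rho^2$ by $\upsilon\rho_N^2$ at a total variation cost of $o(1)$. By dominated convergence, it suffices to prove the theorem for each fixed $\upsilon$. Then $\rho$ is nonrandom, $\rho\to0$ and $\delta_x/\rho^2\to0$.

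Multiplying $\tilde X$ on the right by an orthogonal matrix only rotates its fitted loadings. It changes neither $\hat\phi$, nor $\hat\Pi_\phi$, nor the fitted scores. By Theorem 2.2, we may thus replace $\tilde X$ by $XP+\rho G$ at a further cost of $o(1)$. This replacement holds jointly with $XP$, $\hat\sigma^2$, the outcomes and the other dataset.

The rows of the resulting data are independent with density $f_{\psi_N,\tau_N'}$, where $\tau_N'$ has the entry $\sigma_e^2+\rho^2$ for $x$. Thus $\tau_N'\to\tau_0$. Since $p\to\infty$, Theorem 2.2 gives $\hat\tau-\tau_N'=o_P(N^{-1/2})$. Proposition S1 and the delta method now give existence, uniqueness, the normal limit and the consistency of $\hat\Pi_\phi$.

For the version of $\hat\psi$ nearest to $\psi_0$, the fitted scores differ from $X[W\,W_\perp]$ and $Y[C\,C_\perp]$ by $o_P(\sqrt N)$. For every other version the difference is of order $\sqrt N$, because $\Sigma_0$ is positive definite. The two labeling rules therefore agree with probability tending to one.

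Finally, (16) also holds for the oracle data. The difference between the two score sums $Z_N$ is a normalized sum of independent, identically distributed, centered terms. Each term tends to zero in probability, by continuity of the score and $\rho\to0$. Its fourth moment is bounded by Step 1 of Section S2, so its variance tends to zero. Hence $\hat\phi-\hat\phi^\circ=o_P(N^{-1/2})$. ∎

### S4. Proof of Theorem 2.4

We use the second moment method for mixtures [12] and the argument behind Hájek's characterization of efficient estimators [16, Chapter 8]. Write $k=k_x$. Let $\mathbb P_N$ be the distribution of the data when $\psi_N=\psi_0$, $P$ consists of the first $k$ coordinate vectors, and the basis for $y$ is fixed arbitrarily. Write $X=SP^\top+E$ as above.

**The alternatives.** Choose $k$ disjoint blocks of $n=\lfloor(p-k)/k\rfloor$ of the remaining coordinates. Let column $j$ of the $p\times k$ matrix $P_1$ have entries $\pm n^{-1/2}$ on block $j$ and zeros elsewhere. For $\gamma>0$, change the parameters as follows:

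- replace $P$ by $(P+\gamma P_1)/\sqrt{1+\gamma^2}$;
- multiply $\Sigma_t$ and $\Sigma_{t_\perp}$ by $1+\gamma^2$;
- divide $a$ and $B$ by $\sqrt{1+\gamma^2}$.

If $\gamma\to0$, each choice of signs gives an admissible sequence, with $\vartheta_N=\vartheta_0(1+\gamma^2)^{\pm1}$ and $\vartheta_0>0$. Under it, $X=S(P+\gamma P_1)^\top+E$, where $(S,Y,z)$ is distributed as before. In particular, the distribution of $(XP,Y,z)$ is unchanged.

Let $\mathbb Q_N$ be the uniform mixture over the signs. Given $(S,Y,z)$, its likelihood ratio with respect to $\mathbb P_N$ has second moment
$$
\prod_{j=1}^k\cosh^n\Big(\frac{\gamma^2(S^\top S)_{jj}}{n\sigma_e^2}\Big)\le\exp\Big(\frac{\gamma^4\|S^\top S\|_F^2}{2n\sigma_e^4}\Big)\le\exp\Big(\frac{cN\gamma^4}{\delta_x^2}\Big). \tag{22}
$$
The last inequality holds, for a constant $c$, on an event determined by $S$ whose probability tends to one under both distributions.

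A limit law or a tightness statement that holds along all admissible sequences holds uniformly in the signs. It therefore holds under $\mathbb Q_N$.

**Part 1.** Suppose that such an estimator exists. Pass to a subsequence on which $\delta_x$ is bounded away from zero. Put $T_N=\sqrt N(\hat\vartheta-\vartheta_0)$ and $V=\dot\vartheta\,\mathcal I_0^{-1}\dot\vartheta^\top$. Let $Z_N$ be the oracle score sum under $\mathbb P_N$, which is a function of $(XP,Y,z)$.

Along a further subsequence, $(T_N,Z_N)$ converges in distribution under $\mathbb P_N$ to some $(T,Z)$. Keep the bases fixed and take $\psi_N=\psi_0+s/\sqrt N$. The coordinates outside the loading spaces are unaffected, so the log-likelihood ratio is (17).

By Le Cam's third lemma [16, Theorem 6.6], the limit of $T_N$ under this sequence is the distribution of $T$ weighted by $\exp(s^\top Z-s^\top\mathcal I_0s/2)$. By assumption, that limit is $\mathcal N(\dot\vartheta s,V)$. Hence
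$$
\mathbb E\big[T\exp(s^\top Z-s^\top\mathcal I_0s/2)\big]=\dot\vartheta s .
$$
Both $T$ and $Z$ are normal, so we may differentiate at $s=0$. This gives $\mathbb E[TZ^\top]=\dot\vartheta$, and thus $\mathbb E(T-\dot\vartheta\,\mathcal I_0^{-1}Z)^2=V-2V+V=0$. Consequently, $T_N-\dot\vartheta\,\mathcal I_0^{-1}Z_N\to0$ in $\mathbb P_N$-probability.

Now take $\gamma^2=N^{-1/2}$. Then (22) is bounded, so by the Cauchy–Schwarz inequality the same convergence holds under $\mathbb Q_N$. The distribution of $Z_N$ is unchanged, and therefore $T_N\to\mathcal N(0,V)$ under $\mathbb Q_N$. However, the assumed property of $\hat\vartheta$ gives $T_N\to\mathcal N(\pm\vartheta_0,V)$. This is a contradiction.

**Part 2.** Choose $\gamma\to0$ such that $\sqrt N\gamma^2\to\infty$ and $\sqrt N\gamma^2/\delta_x\to0$. By (22), $d_{TV}(\mathbb P_N,\mathbb Q_N)\to0$. If $\sqrt N(\hat\vartheta-\vartheta_0)$ is tight under $\mathbb P_N$, it is also tight under $\mathbb Q_N$. Since $\sqrt N|\vartheta_N-\vartheta_0|\to\infty$, the sequence $\sqrt N(\hat\vartheta-\vartheta_N)$ is then not tight under $\mathbb Q_N$.

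For $y$, perturb its basis in the same way. Multiply $\Sigma_h$ and $\Sigma_{u_\perp}$ by $1+\gamma^2$, multiply $B$ by $\sqrt{1+\gamma^2}$, and divide $b$ by $\sqrt{1+\gamma^2}$. The distribution of $(X,z)$ and of the projection of $Y$ on the original basis is unchanged, and the rest of the proof is the same. ∎
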